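\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\Ms}{\mathcal{M}^*}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\begin{frontmatter}

\title{Validity, breakdown and repair of test-based variable selection in high-dimensional linear models}
\author{Claude}
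\date{Autonomous unpublished manuscript}

\begin{abstract}
A sequential selection procedure can be stopped by testing, at each step, whether the largest partial correlation among the inactive variables is spurious. The test is cheap because it is calibrated as if the active set had been fixed in advance, and simulations have suggested that this is harmless. We determine whether it is harmless for independent and for equally correlated Gaussian covariates. With independent noise covariates, the test is valid after selection in finite samples, without any condition on signal strength, for a class of procedures that includes forward stepwise regression, LARS and the LASSO. For forward stepwise regression we also obtain false discovery rate control and the joint null limit of the $p$-values, which has a phase transition at $n\asymp(\ln p)^2$. With any fixed positive equal correlation, the test breaks down. Its size at the second step tends to one, and with three true variables LARS and the LASSO can run past the first correct model with probability tending to one, selecting about $2(\ln p)^2/\ln\ln p$ noise variables. Replacing the maximum by a studentized range restores finite-sample validity for LARS and the LASSO, for every unknown nonnegative correlation and without simulation.
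\end{abstract}

\begin{keyword}
Correlation inequality \sep Maximal partial correlation \sep Sequential testing \sep Studentized range \sep Variable selection.
\end{keyword}
\end{frontmatter}

\section{Introduction}

Many methods for sparse regression add variables one at a time. Examples are forward stepwise regression (FSR), orthogonal matching pursuit (OMP), least angle regression (LARS) \cite{efron} and the LASSO \cite{tib}. Each needs a rule for stopping. Gong, Zhang and Liu \cite{gong} proposed to stop as soon as the largest absolute partial correlation between the response and an inactive variable is no longer significant. They derived its null limit for independent Gaussian covariates, uniformly in the sample size, and an approximation for equally correlated covariates.

These null distributions refer to a fixed active set, whereas the set being tested was chosen from the same data. The authors of \cite{gong} point out the gap, and support the steps after the first by simulation. They leave open the control of the false discovery rate (FDR), because their null $p$-values are not independent and uniform.

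The same gap occurs elsewhere. Buja and Brown \cite{buja} proposed the max-$|t|$ test for FSR and described it as valid under arbitrary collinearity. Lockhart et al.\ \cite{lockhart} and Tibshirani et al.\ \cite{ttlt} found it increasingly conservative along the path, and the latter attribute this to its neglect of earlier selections. The stepwise $p$-value of Davies and D\"umbgen \cite{davies} is the finite-$p$ form of the one in \cite{gong}. Their error bounds concern either the first step under the global null, or limits in which strong signals enter before all noise variables. Kozbur \cite{kozbur} analyzes forward selection with enlarged critical values. Tests that do adjust for selection either condition on it \cite{ttlt,fithian}, which for the max-$|t|$ statistic requires Monte Carlo sampling, or protect against all models at once \cite{berk}. To our knowledge, it has not been established when the unadjusted test is valid along a path on which true and noise variables may be mixed.

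We answer this question in both covariance models of \cite{gong}. There are three main findings.
\begin{itemize}
\item[(i)] With independent Gaussian noise covariates, the unadjusted test is valid at every step, conditionally on the path, for all $n$, $p$ and signal strengths. This holds for all four procedures above. For FSR it yields FDR control, and the null $p$-values are asymptotically uniform exactly when $n=o\{(\ln p)^2\}$.
\item[(ii)] With equally correlated covariates, the test can have size tending to one, and so can the stopping rule. For LARS and the LASSO we find the number of variables then selected, including its constant.
\item[(iii)] The failure is caused by a shift shared by all inactive variables. A test based on their range is valid after selection in finite samples, whatever the correlation.
\end{itemize}

Section~\ref{sec:setup} defines the test and the class of procedures. Section~\ref{sec:ind} treats independent covariates and Section~\ref{sec:eq} equally correlated ones. Section~\ref{sec:dis} discusses the limits of the results. All proofs are in the Appendix.

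\section{The unadjusted test along a selection path}\label{sec:setup}

\subsection{Null hypotheses and $p$-values}

We observe $n$ independent copies of $(\mathbf X,Y)$, where
\begin{equation}\label{eq:lm}
Y=\mathbf X^\top\bbeta+\varepsilon,\qquad \mathbf X\sim\mathcal N_p(0,\Sigma),\qquad \varepsilon\sim\mathcal N(0,\sigma^2),
\end{equation}
and $\varepsilon$ is independent of $\mathbf X$. Let $\Ms$ be the support of $\bbeta$ and $s=|\Ms|$. Variables in $\Ms$ are called true, and the others noise. The data vectors $\by,\bx_1,\dots,\bx_p$ are centered, so they lie in a space $\mathbb H$ of dimension $n-1$.

For an index set $A$, let $\Pi_A$ be the projection onto the span of $\{\bx_j:j\in A\}$. Put $\br_A=(I-\Pi_A)\by$ and $\be_A=\br_A/\|\br_A\|$. The statistic of \cite{gong} is
\[
R_A=\max_{j\notin A}|\corr_A(\bx_j)|,\qquad \corr_A(\bx)=\frac{\ip{\bx}{\be_A}}{\|(I-\Pi_A)\bx\|}.
\]
A procedure selects indices $j_1,j_2,\dots$. Write $A_k=\{j_1,\dots,j_k\}$, $R_k=R_{A_k}$ and $\be_k=\be_{A_k}$. For $0\le k\le\bar k=\min(n-3,p-2)$, the unadjusted $p$-value is
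\begin{equation}\label{eq:P}
P_k=1-\{1-q_k(R_k)\}^{p-k},\qquad q_k(t)=\Pr\big[\mathcal B\{1/2,(n-k-2)/2\}>t^2\big],
\end{equation}
where $\mathcal B$ denotes a Beta variable. It would be exactly uniform if the covariates were independent and $A_k$ were a fixed set containing $\Ms$. Theorem~1 of \cite{gong} gives the large-$p$ form of this calibration.

The stopping rule at level $\gamma\in(0,1)$ returns $A_{\hat k}$, where $\hat k$ is the first $k$ with $P_k>\gamma$, or $\bar k+1$ if there is none. The first correct model has index
\[
k^*=\min\{k:\Ms\subseteq A_k\},\qquad \min\emptyset=\infty .
\]
The rule rejects a true null hypothesis exactly when $\hat k>k^*$. We then say that it \emph{overshoots}. The probability of overshooting is the familywise error rate of \cite{fithian}.

\subsection{Convex selection procedures}

Let $V_k$ be the span of $\by$ and $\{\bx_j:j\in A_k\}$. We call a procedure \emph{convex} if $j_{k+1}$ maximizes a score $h_k(\bx_j/\|\bx_j\|)$ over $j\notin A_k$, with ties going to the smallest index, and if the following conditions hold.
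\begin{itemize}
\item[(a)] The function $h_k$ is measurably determined by $\by$ and the indices and columns already selected.
\item[(b)] The value $h_k(\bx)$ depends only on the projection $\mathbf v$ of $\bx$ onto $V_k$. As a function of $\mathbf v$ on the open unit ball, it is even and has convex sublevel sets.
\end{itemize}

For OMP the score is $|\ip{\mathbf v}{\be_k}|$. For FSR it is $|\ip{\mathbf v}{\be_k}|/(1-\|\Pi_{A_k}\mathbf v\|^2)^{1/2}$, whose sublevel sets are ellipsoids. For LARS and the LASSO, let $\br_k(\lambda)\in V_k$ be the residual at penalty $\lambda$ on the path computed from the variables in $A_k$ alone. The score is
\[
h_k(\mathbf v)=\sup\{\lambda>0:|\ip{\mathbf v}{\br_k(\lambda)}|>\lambda\},
\]
and its sublevel sets are intersections of symmetric slabs. For the LASSO, $A_k$ consists of the variables that have ever been active, as in \cite{fithian}. When OMP, LARS or the LASSO is applied to $\bx_j$ instead of $\bx_j/\|\bx_j\|$, we call it \emph{unscaled}.

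\section{Sequential testing with independent covariates}\label{sec:ind}

\subsection{Validity in finite samples}

Our first result needs much less than \eqref{eq:lm}.

\medskip\noindent
\textbf{Condition (I).} Each noise column is the centered version of a sample of $n$ independent variables from a nondegenerate normal law. These columns are independent of each other and of $(\by,\{\bx_j:j\in\Ms\})$. The response and the true columns are almost surely linearly independent.
\medskip

The true covariates may thus be dependent and non-Gaussian, and the response may depend on them in any way. Let $\F_k$ be the $\sigma$-field generated by $\by$, the true columns, and the first $k$ selected indices and columns.

\begin{theorem}\label{thm:valid}
Under Condition (I), for every convex procedure, every $k\le\bar k$ and every $\gamma\in(0,1)$,
\[
\Pr(P_k\le\gamma\mid\F_k)\le\gamma\qquad\text{almost surely on }\{\Ms\subseteq A_k\}.
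\]
\end{theorem}

Given the path, each inactive noise column is confined to a symmetric convex set. The proof shows, by a correlation inequality on the sphere, that such confinement makes its absolute partial correlation stochastically smaller.

For FDR control we use the ForwardStop rule of G'Sell et al.\ \cite{gsell},
\[
\hat k_F=\max\Big\{k\le\bar k+1:-\frac1k\sum_{i=0}^{k-1}\ln(1-P_i)\le\alpha\Big\},\qquad\max\emptyset=0 .
\]

\begin{corollary}\label{cor:fdr}
Under Condition (I), every convex procedure satisfies $\Pr(\hat k>k^*)\le\gamma$. For FSR, moreover,
\[
\Pr(\hat k\ge k^*+m)\le\gamma^m\quad(m\ge1),\qquad
\E\bigg\{\frac{(\hat k_F-k^*)_+}{\max(\hat k_F,1)}\bigg\}\le\alpha .
\]
\end{corollary}

The last ratio is the proportion of true null hypotheses among those rejected. Hence the corollary answers the FDR question of \cite{gong} for FSR with independent covariates.

\subsection{Joint null distribution of the $p$-values}

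We next determine how conservative the test is. Let $B_0=0,B_1,B_2,\dots$ be a random walk with standard normal steps. For $0\le\vartheta<\infty$, define
\[
\ell_\vartheta(\mu_0,\dots,\mu_k)=\E\max_{0\le i\le k}\mu_i\exp(\vartheta B_i-\vartheta^2i/2),
\]
and put $\ell_\infty(\mu_0,\dots,\mu_k)=\mu_0+\dots+\mu_k$. These are tail dependence functions of the type introduced by H\"usler and Reiss \cite{hr}.

\begin{theorem}\label{thm:limit}
In \eqref{eq:lm}, let $\bbeta=\mathbf 0$ and $\Sigma=I$, and use FSR. Fix $K$. Let $p\to\infty$ along any sequence of sample sizes $n\ge K+3$ such that $2\ln p/\sqrt n\to\vartheta\in[0,\infty]$. Then $\{-\ln(1-P_k)\}_{k=0}^K$ converges in distribution to the unique solution $(\Lambda_0,\dots,\Lambda_K)$ of
\begin{equation}\label{eq:limit}
\ell_\vartheta(\Lambda_0,\dots,\Lambda_k)=E_0+\dots+E_k,\qquad 0\le k\le K,
\end{equation}
where the $E_k$ are independent standard exponential variables.
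\end{theorem}

\begin{remark}
As in \cite{gong}, the sample size may remain bounded. If $n=o\{(\ln p)^2\}$, then $\Lambda_k=E_k$, so the $p$-values are asymptotically independent and uniform. If $\vartheta<\infty$, the last argument adds strictly less than $\Lambda_k$ to $\ell_\vartheta$. Then $\Lambda_k>E_k$ for every $k\ge1$, and uniformity fails. At $\vartheta=0$ we get $\Lambda_k=E_0+\dots+E_k$. The values $n=200$ and $p=2000$ used in \cite{gong} give $2\ln p/\sqrt n\approx1.07$, inside the transition.
\end{remark}

\section{Sequential testing with equally correlated covariates}\label{sec:eq}

\subsection{Breakdown of the unadjusted test}

Let $\Sigma_\rho$ have unit diagonal and all other entries equal to $\rho$. In this subsection $p\to\infty$ and $n\ge(\ln p)^{12}$. This allows both $p\gg n$ and $n\gg p$; we have not optimized the exponent.

\begin{proposition}\label{prop:second}
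Let $\bbeta=\mathbf 0$ and $\Sigma=\Sigma_\rho$, where $\rho=\rho_p>0$ is bounded away from $1$. Use FSR, OMP, LARS or the LASSO. If $\rho\ln p\to\infty$, then $P_1\to0$ in probability. If $\rho\ln p\to0$, then $-\ln(1-P_1)$ converges in distribution to $E_0+E_1$.
\end{proposition}

The first variable is selected for its extreme individual component. Regressing on it transfers a fraction $\rho$ of that component to every other variable, which pushes the variables at the opposite extreme over the critical value.

Proposition~\ref{prop:second} does not yet invalidate the stopping rule, which usually halts before it reaches $P_1$. The next theorem does.

\begin{theorem}\label{thm:run}
Fix $\rho,\gamma\in(0,1)$ and numbers $\tau_1,\dots,\tau_s$ with $|\tau_j|>1$ and $\Delta=|\sum_j\sign\tau_j|\ge1$. Let $\Sigma=\Sigma_\rho$, $\Ms=\{1,\dots,s\}$ and
\[
\beta_j=\tau_j\,\sigma\sqrt{\frac{2\ln p}{n(1-\rho)}}\quad(j\le s),\qquad K_p=\frac{2\Delta(\ln p)^2}{\ln\ln p}.
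\]
Use LARS or the LASSO, scaled or unscaled.
\begin{itemize}
\item[(i)] For every $\delta\in(0,1)$, the following holds with probability tending to one: $P_k\le\gamma$ for all $k\le(1-\delta)K_p$ such that $\Ms\subsetneq A_k$, and $\hat k\le(1+\delta)K_p$.
\item[(ii)] Suppose that $s\ge3$, that $\tau_j\ge2/\sqrt{1-\rho}$ for $j<s$, and that $\tau_s=-\tau$ with
\[
1<\tau<\frac{1+(2s-3)\rho}{1+\rho}.
\]
Then $k^*=O_P(\ln p)$, $\Pr(\hat k>k^*)\to1$, and $\hat k/K_p\to1$ in probability.
\end{itemize}
\end{theorem}

By part (i), the rule cannot overshoot by a little. Once it overshoots, it selects about $K_p$ variables, a number that depends on neither $\rho$ nor $\gamma$. By part (ii), overshooting is asymptotically certain on an open set of coefficients. For $s=3$, their sign pattern is that of Example~1 in \cite{gong}.

\begin{remark}\label{rem:maxt}
Exact calibration for a fixed model does not help. The max-$|t|$ $p$-value refers $R_A$ to its null law given the design, with $A$ treated as fixed. By the union bound it is at most $(p-k)q_k(R_k)\le-\ln(1-P_k)$. So that test rejects at level $\gamma$ whenever $P_k\le1-e^{-\gamma}$, and every statement of rejection in this subsection applies to it.
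\end{remark}

The stopping rule also fails for FSR if the noise covariates are equally correlated and related to the true ones.

\begin{proposition}\label{prop:fsr}
Let $X_1,X_2,U_0,U_3,\dots,U_p$ be independent standard normal variables, and let
\[
X_j=0.6(X_1+X_2)+\sqrt{0.18}\,U_0+\sqrt{0.1}\,U_j\qquad(j\ge3).
\]
Let $\Ms=\{1,2\}$ and $\beta_1=\beta_2=\tau\sigma\sqrt{2\ln p/n}$, where $\tau$ is a sufficiently large constant. For FSR and every $\gamma\in(0,1)$, we have $\Pr(\hat k>k^*=3)\to1$.
\end{proposition}

\subsection{Range test}

A common shift does not affect differences between variables, which suggests using the range. Let $\bar\bx_k$ be the average of the inactive columns, let $Q_k$ be the projection onto the orthogonal complement of $V_k$ in $\mathbb H$, and put $f_k=(p-k-1)(n-k-2)$. Define
\[
T_k=\frac{\max_{j\notin A_k}\ip{\bx_j}{\be_k}-\min_{j\notin A_k}\ip{\bx_j}{\be_k}}{\hat\sigma_k},\qquad
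\hat\sigma_k^2=\frac1{f_k}\sum_{j\notin A_k}\|Q_k(\bx_j-\bar\bx_k)\|^2 .
\]
Let $\tilde P_k$ be the upper tail probability of $T_k$ under Tukey's studentized range distribution with $p-k$ means and $f_k$ degrees of freedom. This is the law of the range of $p-k$ independent standard normal variables, divided by an independent $(\chi^2_{f_k}/f_k)^{1/2}$. Define $\tilde k$ like $\hat k$, with $\tilde P_k$ in place of $P_k$. Like $R_k$, the statistic $T_k$ can be updated in $O(np)$ operations per step.

\medskip\noindent
\textbf{Condition (C).} The noise columns are $\bx_j=\bw+\bz_j$, where $\bw\in\mathbb H$ is any random vector. The $\bz_j$ are independent $\mathcal N(0,\sigma_z^2I)$ vectors in $\mathbb H$, with $\sigma_z>0$, and are independent of $(\bw,\by,\{\bx_j:j\in\Ms\})$. The response and the true columns are almost surely linearly independent.
\medskip

Neither $\bw$ nor $\sigma_z$ is known. The condition covers $\Sigma_\rho$ for every $\rho\in[0,1)$, as well as the design of Proposition~\ref{prop:fsr}.

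\begin{theorem}\label{thm:range}
Use unscaled OMP, LARS or the LASSO. Under Condition (C), for every $k\le\bar k$ and every $\gamma\in(0,1)$,
\[
\Pr(\tilde P_k\le\gamma\mid\F_k)\le\gamma\qquad\text{almost surely on }\{\Ms\subseteq A_k\},
\]
and hence $\Pr(\tilde k>k^*)\le\gamma$. For unscaled LARS and the LASSO in the setting of Theorem~\ref{thm:run}, we also have $\Pr(\tilde k<k^*)\to0$.
\end{theorem}

Thus, where the unadjusted rule overshoots with probability tending to one, the range rule stops exactly at the first correct model with probability at least $1-\gamma-o(1)$.

\section{Discussion}\label{sec:dis}

In the models studied here, selection reduces the spread of the remaining noise statistics but may move their center. For independent covariates, symmetry holds the center at zero, and selection can be ignored. A common component lets the center move, and the test must then be made invariant to it.

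The results have several limits. The error rates concern the nested hypotheses $\Ms\subseteq A_k$, so they do not count noise variables that enter before the last true one. The FDR bound is for FSR, where $P_k$ is determined by the path up to step $k+1$. Theorem~\ref{thm:range} requires unscaled columns and does not cover FSR, because division by a column norm destroys the convexity used in its proof. Theorem~\ref{thm:run} is asymptotic, and we have not studied numerically how large $p$ must be for its constant to be accurate. We also do not know an equally simple valid test for factor models with unequal loadings.

\appendix
\section{Proofs of Theorem~\ref{thm:valid} and Corollary~\ref{cor:fdr}}

We use Pr\'ekopa's theorem \cite{prekopa}: integrating a log-concave function over some of its variables gives a log-concave function of the others. The first lemma is an analogue of \v{S}id\'ak's inequality \cite{sidak} for partial correlations. Its differentiation argument is modeled on Fefferman, Jodeit and Perlman \cite{fjp}.

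\begin{lemma}\label{lem:sphere}
Let $\bx$ be uniform on the unit sphere of $\mathbb R^d$, where $d\ge k+2$. Let $a\in\mathbb R^k$ consist of its first $k$ coordinates, let $b$ be the next coordinate, and put $c=b/(1-\|a\|^2)^{1/2}$. For every convex set $C=-C\subseteq\mathbb R^{k+1}$ and every $t\ge0$,
\[
\Pr\{(a,b)\in C,\ |c|\le t\}\ge\Pr\{(a,b)\in C\}\Pr(|c|\le t).
\]
\end{lemma}

\begin{proof}
For $k=0$ the two events are nested, so let $k\ge1$. We may take $C$ bounded. Put $\omega(a)=(1-\|a\|^2)^{1/2}$. The variables $a$ and $c$ are independent, and $a$ has density $C_0\,\omega(a)^{d-k-2}$ on the unit ball.

Let $f$ be the convolution of the indicator of $C$ with a centered isotropic Gaussian density. Then $f$ is smooth, even and log-concave. The function $g(x)=\E f(a,x\omega(a))$ is even, and
\[
g'(x)=C_0\int\partial_bf(a,x\omega(a))\,\omega(a)^{d-k-1}\,da .
\]
Since $\partial_bf$ is odd, replacing $x$ by $-x$ changes the sign of this integral. For $x>0$ it follows that
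\[
2g'(x)=C_0\iint\partial_b^2f(a,b)\,w(a,b)\,db\,da,\qquad
w(a,b)=\omega(a)^{d-k-1}\mathbf 1\{\|a\|^2+b^2/x^2\le1\}.
\]
The double integral equals $\Psi''(0)$, where $\Psi(u)=\iint f(a,b+u)w(a,b)\,db\,da$. The weight $w$ is even and log-concave. Hence $\Psi$ is even and log-concave, so it is maximal at $0$ and $\Psi''(0)\le0$.

Thus $g(c)$ and $\mathbf 1(|c|\le t)$ are both nonincreasing in $|c|$, and their covariance is nonnegative. By independence of $a$ and $c$, this reads
\[
\E\{f(a,b)\mathbf 1(|c|\le t)\}\ge\E f(a,b)\Pr(|c|\le t).
\]
Now let the smoothing variance tend to zero. Dominated convergence applies because $(a,b)$ has a density and the boundary of $C$ is Lebesgue null.
\end{proof}

The second lemma describes the inactive columns. Related sequential conditioning on the projections of null columns is used for simulation in \cite{koka}. Scores are evaluated after rescaling whenever the procedure rescales.

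\begin{lemma}\label{lem:cond}
Suppose that the noise columns are independent given $\F_0$. Given $\F_k$, the inactive noise columns are independent, and $\bx_j$ has its law given $\F_0$, conditioned on the set
\[
C_j=\{\bx:h_i(\bx)\le h_i(\bx_{j_{i+1}})\text{ for }0\le i<k\}.
\]
Here the $i$th inequality is strict if $j<j_{i+1}$.
\end{lemma}

\begin{proof}
Fix a sequence of $k$ indices. Condition on $\F_0$ and on these $k$ columns, and compute $h_0,\dots,h_{k-1}$ as if the sequence had been selected. The sequence is selected if and only if two things happen: an event determined by the conditioning occurs, and $\bx_j\in C_j$ for every other noise variable $j$. A product measure conditioned on a product set is the product of the conditioned factors.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
On $\{\Ms\subseteq A_k\}$, all inactive variables are noise. Almost surely $\dim V_k=k+1$. By Lemma~\ref{lem:cond} and condition (b), the normalized inactive columns are independent given $\F_k$. Each is uniform on the sphere of $\mathbb H$, conditioned on its projection onto $V_k$ lying in a symmetric convex set. Apply Lemma~\ref{lem:sphere} with $d=n-1$, $a=\Pi_{A_k}\bx$ and $b=\ip{\bx}{\be_k}$, so that $c=\corr_{A_k}(\bx)$. This gives
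\[
\Pr(R_k\le t\mid\F_k)\ge\{1-q_k(t)\}^{p-k}\qquad\text{for all }t,
\]
which is the assertion.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fdr}]
Since $\{k^*=k\}\in\F_k$, we have $\Pr(\hat k>k^*)\le\sum_{k\le\bar k}\Pr(k^*=k,\,P_k\le\gamma)\le\gamma$.

For FSR, $R_k=|\corr_{A_k}(\bx_{j_{k+1}})|$ is $\F_{k+1}$-measurable. On $\{k^*\le k\}$, the conditional distribution function of $P_k$ given $\F_k$ is continuous. Let $P_k^\circ$ be its value at $P_k$. Then $P_k^\circ$ is $\F_{k+1}$-measurable and uniform given $\F_k$, and $P_k^\circ\le P_k$ by Theorem~\ref{thm:valid}. Given $\F_{k^*}$, the variables $P_k^\circ$ with $k^*\le k\le\bar k$ are therefore independent and uniform, while the earlier $p$-values are fixed. This proves the geometric bound.

Theorem~1 of \cite{gsell} states that ForwardStop has FDR at most $\alpha$ when the null $p$-values are independent, uniform and independent of the others. Apply it conditionally on $\F_{k^*}$, with $P_k^\circ$ in place of $P_k$ for $k\ge k^*$. The replacement can only increase $\hat k_F$, and $(k-k^*)_+/\max(k,1)$ is nondecreasing in $k$.
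\end{proof}

\section{Proof of Theorem~\ref{thm:limit}}

Write $L=\sqrt{2\ln p}$, and let $\phi$ and $\bar\Phi$ be the standard normal density and upper tail. With $\nu=n-k-2$, the Beta integral gives
\begin{gather}
q_k(u)/q_k(t)\le\{(1-u^2)/(1-t^2)\}^{\nu/2}\qquad(0\le t\le u<1),\label{eq:q1}\\
q_k(t)\sim\sqrt{2/(\pi\nu)}\;(1-t^2)^{\nu/2}/t\qquad(\nu t^2\to\infty).\label{eq:q2}
\end{gather}
The first holds because $x^{-\nu/2}\int_0^xy^{\nu/2-1}(1-y)^{-1/2}dy$ increases with $x$. The second follows by integration by parts.

\medskip\noindent\emph{Step 1: an exact identity.}
Let $\bg$ be a standard Gaussian vector in $\mathbb H$, independent of the data. Let $\pi_k$ be the probability, given the data, that $|\corr_{A_i}(\bg)|>R_i$ for some $i\le k$, and put $\pi_{-1}=0$. By Lemma~\ref{lem:cond}, the conditional distribution function of $R_k$ given $\F_k$, evaluated at $R_k$, is $\{(1-\pi_k)/(1-\pi_{k-1})\}^{p-k}$. Hence
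\[
E_k=(p-k)\ln\{(1-\pi_{k-1})/(1-\pi_k)\},\qquad 0\le k\le K,
\]
are independent standard exponential variables, and $p\pi_k=E_0+\dots+E_k+o_P(1)$. Since $\pi_k-\pi_{k-1}\le q_k(R_k)\le\pi_k$, the variables $pq_k(R_k)$ are tight in $(0,\infty)$. They differ from $-\ln(1-P_k)$ by $o_P(1)$.

We claim that along any sequence of realizations with $R_i=t_i$ and $pq_i(t_i)\to\mu_i\in(0,\infty)$,
\begin{equation}\label{eq:claim}
p\pi_k\to\ell_\vartheta(\mu_0,\dots,\mu_k).
\end{equation}
Given the claim, every subsequential limit in distribution satisfies \eqref{eq:limit}. As a function of its last argument, $\ell_\vartheta$ is convex, nondecreasing and unbounded. It therefore takes each value above its value at zero exactly once. So \eqref{eq:limit} has a unique solution, and the theorem follows.

To prove \eqref{eq:claim}, put $G_i=\ip{\bg}{\be_i}$, $N_i=\|Q_i\bg\|$ and $\tilde t_i=t_i/(1-t_i^2)^{1/2}$. The $i$th event in the definition of $\pi_k$ is $\mathcal E_i=\{|G_i|>\tilde t_iN_i\}$. Since the residuals are successive projections,
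\begin{equation}\label{eq:angle}
\ip{\be_i}{\be_j}=\prod_{l=i}^{j-1}(1-t_l^2)^{1/2}\qquad(i<j).
\end{equation}

\medskip\noindent\emph{Step 2: the case $\vartheta<\infty$.}
Here $\ln p/n\to0$, and \eqref{eq:q1}--\eqref{eq:q2} give $nt_i^2\sim L^2$. The event $\{|G_i|>\tilde t_iN_k\}$ contains $\mathcal E_i$ and has probability $q_k(t_i)\sim q_i(t_i)$. We may thus replace each $N_i$ by $N_k$, which is independent of $(G_0,\dots,G_k)$. By \eqref{eq:q2},
\[
n(\tilde t_i^2-\tilde t_0^2)\to2\ln(\mu_0/\mu_i).
\]
Outside an event of probability $o(1/p)$, we have $N_k^2/n=1+o(1)$. Condition on such a value of $N_k$ and put $u_i=\tilde t_iN_k$. Uniformly in this value,
\[
u_i\sim L,\qquad u_0(u_i-u_0)\to\ln(\mu_0/\mu_i),\qquad u_0^2(1-\ip{\be_i}{\be_j})\to\vartheta^2|i-j|/2 .
\]

We now argue as in \cite{hr}. Given $G_0=u_0+z/u_0$, the Gaussian vector $\{u_0(G_i-u_i)\}_{i\le k}$ converges in distribution to
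\[
\{z+\vartheta B_i-\vartheta^2i/2+\ln(\mu_i/\mu_0)\}_{i\le k}.
\]
The density of $z$ is $u_0^{-1}\phi(u_0)\exp\{-z-z^2/(2u_0^2)\}$. For negative $z$, the conditional probability that some coordinate is positive is $O(e^{-cz^2})$ for some $c>0$. By dominated convergence,
\[
\frac{\Pr(G_i>u_i\text{ for some }i\le k)}{\bar\Phi(u_0)}\to\frac{\ell_\vartheta(\mu_0,\dots,\mu_k)}{\mu_0}.
\]
The same holds for $-G$. Also $\Pr(G_i>u_i,\,G_j<-u_j)=o\{\bar\Phi(u_0)\}$, because the variance of $G_i-G_j$ tends to zero. Averaging over $N_k$ and using $\E\{2\bar\Phi(u_0)\}=q_k(t_0)\sim\mu_0/p$ gives \eqref{eq:claim}.

\medskip\noindent\emph{Step 3: the case $\vartheta=\infty$.}
It suffices to show that $\Pr(\mathcal E_j\mid\mathcal E_i)\to0$ for $i<j$. Put $\alpha=\ip{\be_i}{\be_j}\le(1-t_i^2)^{1/2}$. The vector $\be_j-\alpha\be_i$ lies in $V_j$ and is orthogonal to $V_i$. If $G'$ is the coordinate of $\bg$ in its direction, then
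\begin{equation}\label{eq:rec}
\frac{G_j}{N_j}=\alpha\,\frac{G_i}{N_i}\,\frac{N_i}{N_j}+(1-\alpha^2)^{1/2}\frac{G'}{N_j}.
\end{equation}
The ratios $N_i/N_j=1+O_P(1/n)$ and $G'/N_j=O_P(n^{-1/2})$ depend only on the direction of $Q_i\bg$. They are therefore independent of $G_i/N_i$. Given $\mathcal E_i$, inequality \eqref{eq:q1} shows that
\[
1+(G_i/N_i)^2=(1+\tilde t_i^2)\{1+O_P(1/n)\}.
\]
These bounds are uniform in $n\ge K+3$. By passing to subsequences, we need only consider two cases.

If $\ln p/n\to\infty$, then $\tilde t_j\to\infty$, since $q_j(t)\ge e^{-O(n)}$ for each fixed $t<1$. The right side of \eqref{eq:rec} is $O_P(1)$ given $\mathcal E_i$, as required.

If $\ln p/n$ is bounded, then \eqref{eq:q1}--\eqref{eq:q2} give, for each $l$,
\[
t_l^2\asymp\ln p/n,\qquad \ln(1+\tilde t_l^2)=\{2\ln p-\ln\ln p+O(1)\}/n .
\]
Hence $\tilde t_j/\tilde t_i=1+O(1/\ln p)$, and $(1-\alpha^2)^{1/2}=O(\tilde t_j)$ by \eqref{eq:angle}. Given $\mathcal E_i$, equation \eqref{eq:rec} yields
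\[
|G_j|/(\tilde t_jN_j)\le1-t_i^2/2+O_P(1/\ln p+n^{-1/2}).
\]
Since $n=o\{(\ln p)^2\}$, the term $t_i^2$ dominates both errors. The ratio is thus below one with probability tending to one. \qed

\section{Proofs of Propositions~\ref{prop:second} and \ref{prop:fsr} and Theorem~\ref{thm:run}}

Take $\sigma=1$. In this section, statements hold with probability tending to one, and orders of magnitude are in probability and uniform in the indices shown. Define $L_0\sim L$ by $p\bar\Phi(L_0)=1$. By \eqref{eq:q2}, $q_k(t)\sim2\bar\Phi(\sqrt n\,t)$ when $k\le L^4$ and $\sqrt n\,t\asymp L$. For such $k$, the critical value of $\sqrt nR_k$ at any fixed level is therefore
\begin{equation}\label{eq:crit}
L_0+O(1/L).
\end{equation}

Divide the columns by their norms, or by $\sqrt n$ for an unscaled procedure. Let $\hat\Sigma$ be their Gram matrix and $Z_j$ their inner products with $\by$. Put $\eta=(\ln p/n)^{1/2}=O(L^{-11})$. Bernstein's inequality gives $\max_{i,j}|\hat\Sigma_{ij}-\Sigma_{ij}|=O(\eta)$. The inner products of the original columns with the centered and normalized error vector are exactly $\mathcal N_p(0,\Sigma)$. For $\Sigma=\Sigma_\rho$, write them as $\sqrt\rho\,W+\sqrt{1-\rho}\,\xi_j$, with $W$ and the $\xi_j$ independent standard normal. Set $\tau_j=0$ for noise variables, and define
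\[
\kappa=\frac{\rho}{1-\rho},\qquad c_k=\frac{\rho}{1+(k-1)\rho},\qquad
a_j=\tau_jL+\xi_j,\qquad a_0=\frac W{\sqrt\kappa}+L\sum_j\tau_j .
\]
Then $Z_j=\sqrt{1-\rho}\,(a_j+\kappa a_0)+O(\eta L)$.

Let $|A|=k\le L^4$ and $j\notin A$. The matrix $\Sigma_{AA}^{-1}=(I-c_k\mathbf 1\mathbf 1^\top)/(1-\rho)$ has bounded absolute row sums. The coefficient vector $\hat\Sigma_{AA}^{-1}\hat\Sigma_{Aj}$ thus differs from $c_k\mathbf 1$ by $O(k\eta)$ in $\ell_1$ norm. The conditional variance of $X_j$ given $X_A$ is $(1-\rho)(1+c_k)$, and $\|\br_A\|^2=n\{1+O(\eta)\}$. Using $\kappa(1-kc_k)=c_k$, we obtain
\begin{equation}\label{eq:pc}
\sqrt n\corr_A(\bx_j)=\frac{a_j+\zeta_A}{\sqrt{1+c_k}}+O(L^{-6}),\qquad
\zeta_A=c_k\Big(a_0-\sum_{i\in A}a_i\Big).
\end{equation}
This holds simultaneously for all such $A$ and $j$, so it applies to selected sets.

\begin{proof}[Proof of Proposition~\ref{prop:second}]
Both $\max_j\xi_j$ and $-\min_j\xi_j$ equal $L_0+O(1/L)$. The index $j_1$ maximizes $|\xi_j+\sqrt\kappa W|$ up to $O(L^{-6})$. Hence
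\[
|\xi_{j_1}|=L_0+O(1/L+\sqrt\rho),\qquad \zeta_{A_1}=-\rho\,\xi_{j_1}+O(\sqrt\rho).
\]
Apply \eqref{eq:pc} to the extreme $\xi_j$ whose sign is opposite to that of $\xi_{j_1}$. This gives
\begin{equation}\label{eq:two}
\sqrt nR_1\ge L_0\sqrt{1+\rho}-O(1/L+\sqrt\rho).
\end{equation}
If $\rho L^2\to\infty$, then $L(\sqrt nR_1-L_0)\to\infty$, and so $P_1\to0$. If $\rho L^2\to0$, then $\sqrt nR_1$ is within $o(1/L)$ of the second largest $|\xi_j|$. The second smallest of the variables $2p\bar\Phi(|\xi_j|)$ converges in distribution to $E_0+E_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fsr}]
Only sets with $|A|\le3$ are needed, and for them $\hat\Sigma$ may again be replaced by $\Sigma$. Thus $\sqrt n\corr_A(\bx_j)$ differs from
\[
\tau L\,\mathrm{cov}(X_j,X_1+X_2\mid X_A)/\mathrm{var}(X_j\mid X_A)^{1/2}
\]
by at most $CL$, where $C$ does not depend on $\tau$.

For $A=\emptyset$, the factor multiplying $\tau L$ is $1.2$ for a noise variable and $1$ for a true one. Given one noise variable, it is $0.35$ for a true variable and $0.12/\sqrt{0.19}<0.28$ for a noise variable. Given also one true variable, it is strictly largest for the other true variable, by the Cauchy--Schwarz inequality. For large $\tau$, FSR therefore selects a noise variable and then both true ones, and $P_0,P_1,P_2\to0$.

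Let $\xi_j$ be the inner product of the sample of $U_j$ with the centered and normalized error vector. Up to $o(1)$, the $Z_j$ of the noise variables differ only through $\sqrt{0.1}\,\xi_j$, so $\xi_{j_1}\sim L$. After adjustment for $X_1$ and $X_2$, the response is pure noise and the other covariates have equal correlation $9/14$. The computation behind \eqref{eq:two} gives $\sqrt nR_3\ge\{\sqrt{23/14}-o(1)\}L$. Hence $P_3\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:run}]
By symmetry, assume that $\sum_j\sign\tau_j=\Delta$. Let $m=\lfloor L^4/\sqrt{\ln L}\rfloor$, and note that $K_p\sim\Delta L^4/(4\ln L)=o(m)$. We consider $1\le k\le m$ and write $\zeta=\zeta_{A_k}$.

\medskip\noindent\emph{Step 1: two thresholds describe the active set.}
While the active set is $A$, with $|A|=k$ and sign vector $\bs$, the fitted coefficients $b_A$ move with velocity $\hat\Sigma_{AA}^{-1}\bs$ as $\lambda$ decreases. Each entry of $\Sigma_{AA}^{-1}\bs$, multiplied by the corresponding sign, is at least $(1-kc_k)/(1-\rho)\ge1/k$. Replacing $\Sigma$ by $\hat\Sigma$ changes it by $O(k\eta)=o(1/k)$. So no coefficient returns to zero, and LARS and the LASSO agree for $m$ steps.

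Consider the moment at which the $k$th variable enters. We have $\lambda\le\max_j|Z_j|=O(L)$ and $b_A=\hat\Sigma_{AA}^{-1}(Z_A-\lambda\bs)$, so $\|b\|_1=O(L^5)$. Put
\[
d_j=\sqrt{1-\rho}\,b_j,\qquad h=\kappa\Big(a_0-\sum_jd_j\Big),\qquad
u=\frac\lambda{\sqrt{1-\rho}}-h,\qquad v=\frac\lambda{\sqrt{1-\rho}}+h .
\]
Then $(Z-\hat\Sigma b)_j=\sqrt{1-\rho}\,(a_j'+h-d_j)$, where $\max_j|a_j'-a_j|=O(L^{-6})$. The optimality conditions of the LASSO become
\begin{equation}\label{eq:kkt}
d_j=(a_j'-u)_+-(-a_j'-v)_+ .
\end{equation}
Active variables have $a_j'\notin(-v,u)$, and inactive ones have $a_j'\in[-v,u]$.

\medskip\noindent\emph{Step 2: a balance equation.}
Put $N(t)=p\bar\Phi(t)$ and $D(t)=\int_t^\infty N(x)\,dx$, so that $D(t)\sim N(t)/t$ as $t\to\infty$. Let $\hat N(t)=\#\{j>s:\xi_j>t\}$, and define $t_*\sim L$ by $N(t_*)=3m$. Doob's maximal inequality and the binomial variance bound give
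\[
\sup_{t\ge t_*}|\hat N(t)-N(t)|=O(\sqrt m)=o(L^2),\qquad
\int_{t_*}^\infty|\hat N-N|=O(\sqrt m/L)=o(L).
\]
The same holds for the $-\xi_j$. At most $m$ variables are active, so $u$ and $v$ both exceed $t_*+c/L$ for some $c>0$. Since $u+v=O(L)$, both lie between $\{1-o(1)\}L$ and $O(L)$. In this range, a shift of $O(L^{-6})$ changes $N$ by $o(1)$. Using $tN(t)+D(t)=p\phi(t)$, we get
\begin{equation}\label{eq:count}
k=N(u)+N(v)+o(L^2),\qquad S:=\sum_{j\in A_k,\,j>s}\xi_j=p\phi(u)-p\phi(v)+o(L^3).
\end{equation}
Now insert \eqref{eq:kkt} into the identity $(v-u)/(2\kappa)=a_0-\sum_jd_j$. The result is
\begin{equation}\label{eq:bal}
D(u)-D(v)=\sum_{\tau_j>0}\min(\tau_jL,u)-\sum_{\tau_j<0}\min(|\tau_j|L,v)+\frac{u-v}{2\kappa}+o(L).
\end{equation}
The right side is $O(L)$.

\medskip\noindent\emph{Step 3: the statistic when $u\sim v\sim L$.}
We have $u\sim v\sim L$ in each of the following two situations.

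First, suppose that some noise variable is active with negative sign. Then $v\sim L$, and \eqref{eq:bal} gives $D(u)\ge\{\Delta-o(1)\}L$. Since $D(L)\to0$, this forces $u\sim L$.

Second, suppose that $k\ge L^3$. By \eqref{eq:count}, $\max\{D(u),D(v)\}/L\to\infty$, so \eqref{eq:bal} gives $D(u)\sim D(v)$. Hence $u\sim v\sim L$, and also $N(u)\sim N(v)\sim k/2$.

In either situation all true variables are active, because $|\tau_j|>1$. In particular, $k^*\le\lceil L^3\rceil$. Equation \eqref{eq:bal} now reads $D(u)-D(v)\sim\Delta L$. Therefore $u<v$ and $k\ge\{\Delta-o(1)\}L^2$. The ratio of the derivatives of $p\phi$ and $D$ is $t\phi(t)/\bar\Phi(t)\sim t^2$. By Cauchy's mean value theorem and \eqref{eq:count},
\[
S\sim\Delta L^3,\qquad \zeta=-c_k\{S+O(1)\}\sim-\Delta L^3/k .
\]

Define $t_k$ by $N(t_k)=2k$, so that $t_k=L_0-\{1+o(1)\}\ln k/L$. More than $k$ noise variables have $\xi_j<-t_k$, and so one of them is inactive. Apply \eqref{eq:pc} to it. Since $c_k=O(L^{-2})$, we obtain
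\begin{equation}\label{eq:stat}
L(\sqrt nR_k-L_0)\ge\{\Delta+o(1)\}\frac{L^4}k-\{1+o(1)\}\ln k .
\end{equation}
For $k\ge L^3$ the reverse inequality also holds. Indeed, every inactive variable then has $|\xi_j|\le v+O(L^{-6})$, and $N(v)\sim k/2$.

The right side of \eqref{eq:stat} tends to $+\infty$ uniformly for $k\le(1-\delta)K_p$, and to $-\infty$ at $k=\lfloor(1+\delta)K_p\rfloor$. By \eqref{eq:crit}, the test rejects in the first case and accepts in the second.

\medskip\noindent\emph{Step 4: completion of part (i).}
It remains to treat $\Ms\subsetneq A_k$ when all active noise variables have positive sign. Each of them has $\xi_j\sim L$, so $\zeta\sim-(k-s)c_kL$. The noise variable with the smallest $\xi_j$ is inactive. By \eqref{eq:pc},
\[
\sqrt nR_k\ge\{1-o(1)\}L\,\frac{1+(k-s)c_k}{\sqrt{1+c_k}}\ge\{1-o(1)\}L\sqrt{1+c_{s+1}},
\]
where we used $(k-s)c_k\ge\max(c_k,c_{s+1})$. The test rejects, and part (i) is proved.

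\medskip\noindent\emph{Step 5: part (ii).}
The upper bound on $\tau$ is equivalent to
\[
\delta_0:=s-1-\tau-(\tau-1)/(2\kappa)>0 .
\]
If variable $s$ is active, then $v\le\tau L+O(1)$, and \eqref{eq:bal} gives $D(u)\ge\{\delta_0-o(1)\}L$. Thus $u\sim L$ and $N(u)\ge\{\delta_0-o(1)\}L^2$. All other true variables, and some noise variables, are then active too. So $k^*$ is the step at which variable $s$ enters, and $\Ms\subsetneq A_{k^*}$.

For $1\le k<k^*$ we have $v\ge\tau L-O(1)$. Hence no noise variable is active with negative sign, and $D(u)=O(L)$ by \eqref{eq:bal}. By \eqref{eq:count}, $k^*=O(L^2)$.

Finally, we check that the test rejects for all $0\le k<k^*$. Suppose that some $j<s$ is inactive. Then the inactive $a_i$ have range at least $\{\tau_j+1-o(1)\}L$. Since $1+c_k\le1/(1-\rho)$, formula \eqref{eq:pc} gives
\[
\sqrt nR_k\ge\{\tau_j+1-o(1)\}L\sqrt{1-\rho}/2\ge\{1+\sqrt{1-\rho}/2-o(1)\}L .
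\]
If instead all $j<s$ are active, then $\zeta\le-c_k\{\tau L-O(1)\}$. Applying \eqref{eq:pc} to variable $s$ gives $\sqrt nR_k\ge\tau L-O(1)$. In both cases the test rejects. The rule therefore reaches $k^*$, and part (i) completes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:range}}

We use Caffarelli's contraction theorem \cite{caff} in dimension one. It states that a probability measure with a log-concave density with respect to a normal law is the image of that law under a nondecreasing $1$-Lipschitz map.

Add $\bw$ to every $\F_k$; it suffices to prove the bound for these larger $\sigma$-fields. The noise columns are then independent $\mathcal N(\bw,\sigma_z^2I)$ vectors given $\F_0$, and Lemma~\ref{lem:cond} applies. For the three unscaled procedures, each $C_j$ is convex and constrains only the projection onto $V_k$. The winning scores are almost surely positive, and for $t>0$ the set $\{h_i=t\}$ lies in two hyperplanes. Up to null sets, all the $C_j$ therefore equal one convex set $C$.

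Work given $\F_k$, on $\{\Ms\subseteq A_k\}$. The inactive columns are independent and identically distributed, with the law $\mathcal N(\bw,\sigma_z^2I)$ conditioned on $C$. Their components $Q_k\bx_j$ are unaffected by this conditioning and are independent of their components in $V_k$. Hence $f_k\hat\sigma_k^2/\sigma_z^2$ has the $\chi^2_{f_k}$ distribution and is independent of the numerator of $T_k$.

Integrate out the coordinates of $V_k$ orthogonal to $\be_k$. By Pr\'ekopa's theorem, the common law of the $\ip{\bx_j}{\be_k}$ has a log-concave density with respect to $\mathcal N(\ip{\bw}{\be_k},\sigma_z^2)$. By Caffarelli's theorem, these variables are distributed as the images of independent normal variables of variance $\sigma_z^2$ under one $1$-Lipschitz map. Such a map cannot increase the range. So $T_k$ is stochastically no larger than a studentized range, which proves the conditional bound. Summing over the values of $k^*$ gives $\Pr(\tilde k>k^*)\le\gamma$.

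For the last assertion we use the notation of the previous section. There we showed that $k^*\le\lceil L^3\rceil$. The derivation of \eqref{eq:pc} gives, uniformly for $k\le\lceil L^3\rceil$ and $j\notin A_k$,
\[
\ip{\bx_j}{\be_k}=\sqrt{1-\rho}\,(a_j+\zeta_{A_k})+o(1).
\]
Moreover, $\|\bx_j-\bar\bx_k\|^2/n\to1-\rho$, while the projection of $\bx_j-\bar\bx_k$ onto $V_k$ has squared norm $O(nk\eta^2+L^2)=o(n)$. Hence $\hat\sigma_k^2\to1-\rho$ uniformly.

If $k<k^*$, some true variable $j$ is inactive. So is a noise variable $i$ with $|\xi_i|\sim L$ and with sign opposite to that of $\tau_j$. Thus $T_k\ge\{|\tau_j|+1-o(1)\}L$. The critical value of the studentized range is $\{2+o(1)\}L$. Since $|\tau_j|>1$, all tests before $k^*$ reject with probability tending to one. \qed

\end{document}
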